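\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\U}{\ensuremath{\mathsf U}\xspace}
\newcommand{\Q}{\ensuremath{\mathsf Q}\xspace}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\efin}{\exists_{\mathsf{fin}}}
\newcommand{\msou}{\textup{MSO+}\ensuremath{\mathsf{U^{fin}}}\xspace}
\newcommand{\msoq}{\textup{MSO+}\ensuremath{\mathsf{Q^{fin}}}\xspace}
\newcommand{\wmsoq}{\textup{WMSO+}\ensuremath{\mathsf Q}\xspace}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\lab}{\mathrm{lab}}

\title{Safe Recursion Schemes, Unary Size Quantifiers,\\ and the Maximality of \U}
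\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking of recursion schemes is known to be decidable for MSO extended with the unbounding quantifier \U, provided that the parameters of this quantifier are finite sets. We determine which other size quantifiers can take its place on safe schemes. A size quantifier binds one finite set and tests an arbitrary property of the set of cardinalities of the solutions. For every such quantifier we prove a trichotomy. Over trees generated by safe schemes, the resulting logic is equivalent to MSO, or it is equivalent to MSO with \U, or already its weak fragment is undecidable on a single tree. When the tested property is $\omega$-regular, the trichotomy extends to unsafe schemes.
\end{abstract}

\section{Introduction}

\emph{Higher-order recursion schemes} are simply typed recursive programs that describe infinite trees. Every such tree has a decidable MSO theory~\cite{Ong}. The schemes that obey a syntactic restriction called \emph{safety}~\cite{Damm,KNU} generate exactly the deterministic trees of the Caucal hierarchy~\cite{Caucal,CW}. We call these trees \emph{safe}.

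Decidability does not end with MSO. The formula $\U\F.\varphi$, introduced by Bojańczyk~\cite{Boj}, says that there is no bound on the size of finite sets $\F$ satisfying $\varphi$. Parys~\cite{Par20} proved that model checking of schemes is decidable for \msou, the extension of MSO in which \U may be applied to formulae whose free variables all range over finite sets. This restriction on free variables cannot be dropped~\cite{BPT}.

In this paper we keep the restriction and vary the quantifier. The \emph{spectrum} of a formula $\varphi(\F)$ is the set of sizes of the finite sets that satisfy it. The existential quantifier asks whether the spectrum is nonempty, and \U asks whether it is infinite. One could also ask whether it is cofinite, whether it has positive density, or how sparse it is. In general, a \emph{size quantifier} is an arbitrary family \Q of subsets of $\N$, and $\Q\F.\varphi$ says that the spectrum of $\varphi$ belongs to \Q. We assume neither monotonicity nor any kind of effectiveness. The logic \msoq is defined like \msou, and \wmsoq is its fragment in which all variables range over finite sets.

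Our main result says that, on safe trees, \msou is the only decidable proper extension of MSO that arises in this way.

\begin{thm}\label{thm:main}
For every size quantifier \Q exactly one of the following holds.
\begin{enumerate}
\item Over safe trees, \msoq is effectively equivalent to \textup{MSO}.
\item Over safe trees, \msoq is effectively equivalent to \msou.
\item There is a safe tree $T$ such that the halting problem many-one reduces to the \wmsoq theory of $T$.
\end{enumerate}
\end{thm}

The border has a simple description. A \emph{safe spectrum} is the spectrum of a WMSO formula $\varphi(\F)$ in a safe tree. For $p\geq1$, the \emph{$p$-profile} of a set $S\subseteq\N$ consists of three sets: the elements of $S$ below $p$, the residues modulo $p$ of the remaining elements, and the residues modulo $p$ that are taken by infinitely many elements.

\begin{thm}\label{thm:criterion}
For every size quantifier \Q the following conditions are equivalent.
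\begin{enumerate}
\item[(a)] Every safe tree has a decidable \wmsoq theory.
\item[(b)] It is decidable whether the tree of a given safe scheme satisfies a given \msoq sentence.
\item[(c)] For some $p\geq1$, membership of a safe spectrum in \Q depends only on its $p$-profile.
\end{enumerate}
\end{thm}

Thus a decidable size quantifier can combine nonemptiness and infiniteness with counting up to a threshold and modulo a number. It can learn nothing else about a safe spectrum, not even the crudest information about its growth (Corollary~\ref{cor:sparse}).

We remark that the closest earlier results are of the form ``every proper extension is undecidable''. B\`es~\cite{Bes} proved this for \emph{predicates} on cardinalities added to WMSO over $(\N,<)$. Zetzsche, Kuske, and Lohrey~\cite{ZKL} proved it for Boolean-closed full trios of languages. Bojańczyk, Kelmendi, Stefański, and Zetzsche~\cite{BKSZ} proved it for $\omega$-languages with a neutral letter added to MSO. The last result applies the new predicate to infinite sets, and puts \U on the undecidable side. In our setting \U is decidable, and the task is to separate it from all other size quantifiers, including those that agree with it on every ultimately periodic set. Other work treats particular quantifiers, like the index quantifiers of~\cite{KNPS}, or particular problems on schemes, like tree equivalence~\cite{XS}.

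Our quantifiers bind a single variable. Badyl and Parys~\cite{BP} showed that WMSO with a version of \U that binds a tuple of sets is decidable on schemes. We do not classify quantifiers of that kind.

The proof has three ingredients. First, if \Q is not in Case~(3), then in a family of spectra that depends on a number $m$, membership in \Q is ultimately periodic in $m$. Here we use the Myhill--Nerode argument of~\cite{Bes,ZKL}. Second, every infinite safe spectrum contains a sequence from which one can subtract a tower of exponentials, where a tower of the same height also bounds the sequence. Upper bounds by towers are familiar from pumping lemmata (see~\cite{AK}), and our way of counting paths is in the spirit of the analysis of ambiguity of automata~\cite{WS,GLN}. What we need in addition is that the heights match and that the subtraction is exact. Third, we rebuild the subtracted tower from blocks whose sizes depend on one of two parameters, $n$ and $m$. For $m=n$ this gives back elements of the original spectrum, while for large $m$ it fills entire residue classes. By periodicity, \Q does not notice the difference.

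Section~\ref{sec:prelim} collects definitions and known facts. Sections~\ref{sec:periodicity} and~\ref{sec:tower} provide the first two ingredients. In Section~\ref{sec:main} we add the third one and prove both theorems. Section~\ref{sec:ext} gives some consequences.

\section{Preliminaries}\label{sec:prelim}

We put $\tow_0(x)=x$ and $\tow_{e+1}(x)=2^{\tow_e(x)}$. A subset of $\N$ is \emph{ultimately periodic} if it is a finite union of sets $c+d\N$ with $c,d\in\N$. Every $p$-profile is the profile of an ultimately periodic set. If $p$ divides $q$, then the $q$-profile of a set determines its $p$-profile.

\subsection*{Logics.}

Trees are ordered, have bounded arity, and are labeled by letters of a finite alphabet. Translations of formulae may depend on the alphabet and on the maximal arity. As in~\cite{Par20}, MSO has \emph{finite variables}, ranging over finite sets of nodes, and variables ranging over all sets of nodes. We write $\efin$ for existential quantification over a finite variable, and we treat nodes as singleton finite sets. WMSO is the fragment that uses only finite variables. For an ultimately periodic set $Y$, the condition $|\F|\in Y$ is expressible in WMSO, by counting along the lexicographic order of nodes.

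Let $\F$ be a finite variable. The spectrum of $\varphi$ in a tree $T$ under a valuation $\nu$ is
\[
\{\,|X| : X\text{ is finite and }T,\nu[\F\mapsto X]\models\varphi\,\}.
\]
The formula $\Q\F.\varphi$ holds if this set belongs to \Q. In \msoq this formula may be formed only when all free variables of $\varphi$ are finite. Taking for \Q the family of infinite sets, we obtain \msou. Two logics are \emph{effectively equivalent} over a class of trees if there are computable translations in both directions that preserve truth in these trees under all valuations.

We use two results of Parys.

\begin{fact}[{\cite[Theorem 1.1]{Par20}}]\label{fact:decidable}
The model-checking problem for \msou on trees generated by recursion schemes is decidable.
\end{fact}

\begin{fact}[{\cite[Section 3]{Par20}}]\label{fact:phenotypes}
Let $\varphi(\F)$ be an \msou formula. One can assign a \emph{phenotype}, taken from a finite set, to every pair $(T,X)$ of a tree and a finite set of its nodes, with the following properties.
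\begin{itemize}
\item The phenotype of $(T,X)$ determines whether $T\models\varphi(X)$.
\item It is determined by the label of the root, by whether the root is in $X$, and by the phenotypes of the subtrees at the children of the root, taken with their parts of $X$.
\item For each phenotype, some \msou sentence says that $(T,\emptyset)$ has this phenotype.
\end{itemize}
\end{fact}

\subsection*{Safe trees.}

We do not need the syntax of safe schemes, only the three facts below.

Given a finite set of \emph{tags}, an \emph{item} of a tree is a pair of a node and a tag. MSO can quantify over sets of items, using one variable per tag. A \emph{graph definition} is a tuple of MSO formulae that, in a given tree, selects some items as vertices, selects one of them as the root, and gives each vertex a label and a list of successors of bounded length. The \emph{unfolding} of the resulting graph is the tree of all paths that start in its root.

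\begin{fact}[\cite{KNU,Caucal,CW}]\label{fact:closure}
Regular trees are safe, and two safe trees joined by a new root form a safe tree. If a graph definition is applied to a safe tree, then the unfolding of the resulting graph is safe.
\end{fact}

The next fact is a special case of the closure of the Caucal hierarchy under \msou interpretations.

\begin{fact}[\cite{Par22}]\label{fact:marking}
Let $T$ be a safe tree and let $\psi$ be an \msou sentence. If we add to the label of every node the truth value of $\psi$ in the subtree at this node, we obtain a safe tree.
\end{fact}

For the third fact, consider a ranked alphabet with a nullary symbol $\bot$, some other nullary symbols called variables, and symbols $\mathsf{sub}_{x_1,\dots,x_k}$ of arity $k+1$, where $x_1,\dots,x_k$ are distinct variables. \emph{Evaluation} is defined on finite trees by
\[
\mathrm{ev}(\mathsf{sub}_{x_1,\dots,x_k}\langle t_0,\dots,t_k\rangle)=\mathrm{ev}(t_0)[x_1:=\mathrm{ev}(t_1),\dots,x_k:=\mathrm{ev}(t_k)],
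\]
and it commutes with all other symbols. Order trees by declaring that replacing subtrees with $\bot$ makes a tree smaller. Evaluation is monotone, and it is extended to infinite trees by continuity.

\begin{fact}[\cite{Caucal}, see also \cite{Damm,CK}]\label{fact:evaluation}
Every safe tree over a ranked alphabet is obtained from a regular tree by finitely many evaluations, each with its own variables and $\mathsf{sub}$ symbols.
\end{fact}

\subsection*{Transductions.}

An \emph{elementary transduction} is given by a graph definition that produces an acyclic graph from every finite tree. It maps the tree to the unfolding of this graph (cf.~\cite{BE}). A \emph{transduction} is a composition of zero or more elementary ones. We describe transductions only on the inputs of interest. This is harmless, since MSO can test whether the formulae define an acyclic graph, and can output a fixed leaf if they do not.

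A word is identified with the path that spells it, followed by an end leaf. A number $n$ is identified with the word $\la^n$. A function with values in $\N$ is \emph{definable} if it is a transduction.

\begin{lem}\label{lem:toolbox}\leavevmode
\begin{enumerate}
\item For every MSO formula there is a transduction that marks in the input tree a tuple of sets satisfying the formula, whenever such a tuple exists.
\item The number of items that satisfy an MSO formula is definable. If $g$ and $h$ are definable, then so are $g+h$, $g\cdot h$, $2^g$, and $2^g-1$.
\item If $g\colon\N\to\N$ is definable and $d\geq1$, then the sequence $(g(i)\bmod d)_{i\in\N}$ is ultimately periodic.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Mark the lexicographically least such tuple.

(2) To count items, link them into a path. To combine $g$ and $h$, put two copies of the input below a new root, and apply the steps of $g$ to one copy and the steps of $h$ to the other. The sum is then a number of nodes. For the product, give every $\la$-node of the first path an edge to the second path, unfold, and count. Finally, doubling all edges of $\la^x$ and unfolding gives a tree with $2^x$ leaves and $2^x-1$ inner nodes.

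(3) The inverse image of a regular tree language under an elementary transduction is regular, because MSO can guess the run of a deterministic bottom-up automaton directly on the acyclic graph. Hence every set $\{i: g(i)\equiv r\pmod d\}$ is regular.
\end{proof}

\subsection*{Safe spectra.}

Recall that a safe spectrum is the spectrum, in a safe tree, of a WMSO formula whose only free variable is $\F$. The tree can be assumed infinite, since we may join it with an infinite path. Consequently, if $S$ is a safe spectrum and $Y$ is ultimately periodic, then $Y$, $S\cup Y$, and $S\cap Y$ are safe spectra.

\begin{lem}\label{lem:spectra}
Let $\varphi$ be an \msou formula whose free variables are all finite, and let $S$ be its spectrum in a safe tree $T$ under some valuation. Then
\begin{enumerate}
\item $S$ is a safe spectrum, and
\item there are a transduction $i\mapsto t_i$ and an MSO formula $\psi$ such that
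\[
S=\{\,|Z| : t_i\models\psi(Z)\text{ for some }i\in\N\,\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Any fixed finite set of nodes is MSO-definable, so it can be recorded in the labels without losing safety. We may thus assume that $\F$ is the only free variable of $\varphi$. Add to the label of every node the list of phenotypes of the subtrees at its children, taken with the empty set. By Facts~\ref{fact:phenotypes}--\ref{fact:marking}, the resulting tree $T'$ is safe. Its alphabet is ranked, and we may assume that it does not contain $\bot$.

A \emph{prefix} is a nonempty finite set of nodes closed under ancestors. If $X$ is contained in a prefix $P$, then the phenotype of $(T,X)$ can be computed bottom-up on $P$, reading from the labels the phenotypes of children outside $P$. Hence some formula $\chi(P,X)$, quantifying only over subsets of $P$, says in $T'$ that $X\subseteq P$ and $T\models\varphi(X)$. Quantifying existentially over the prefix $P$ gives~(1).

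By Fact~\ref{fact:evaluation}, $T'$ is obtained from a regular tree by a sequence of evaluations. Let $t_i$ be the result of the same evaluations applied to this regular tree with all subtrees at depth $i$ replaced by $\bot$. By monotonicity, $t_i$ is obtained from $T'$ by replacing some subtrees with $\bot$. By continuity, every prefix of $T'$ is present in some $t_i$. We let $\psi(Z)$ say that the set $P$ of nodes not labeled by $\bot$ is nonempty and satisfies $\chi(P,Z)$.

It remains to see that $i\mapsto t_i$ is a transduction. The truncated regular tree is the unfolding of a product of the path $\la^i$ with a finite graph. Evaluation of a finite tree is elementary as well. Indeed, redirect every $\mathsf{sub}$ node to its first child, and every bound occurrence of a variable to the corresponding argument of its binder. These redirections, as well as their transitive closure, are MSO-definable. The resulting graph is acyclic, since all edges go forward in preorder, and it unfolds to the value of the tree.
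\end{proof}

\section{Programs and periodicity}\label{sec:periodicity}

We call a size quantifier \emph{hard} if it falls under Case~(3) of Theorem~\ref{thm:main}. For sets $S,S'\subseteq\N$ we write $S\sim S'$ if both or neither belong to the quantifier \Q under consideration. In this section we show that a quantifier that is not hard behaves periodically on families of spectra. The families are described by programs of a simple kind.

A \emph{program} is a finite list of instructions that act on a word, called the \emph{history}. Each instruction appends a word to the history, followed by a separator letter used only for this purpose and only by this instruction. There are two kinds of instructions.
\begin{itemize}
\item A \emph{free} instruction appends any word over a specified alphabet.
\item A \emph{computed} instruction is specified by a transduction $f$. It appends the labels of any root-to-leaf path in $f(h)$, where $h$ is the current history.
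\end{itemize}
The \emph{result} of a run is the number of letters $\la$ appended by the last instruction. We write $P(h)$ for the set of results of a program $P$ started with history $h$.

A program can choose an arbitrary number. By Lemma~\ref{lem:toolbox}, it can compute definable functions of the numbers recorded so far. It can also \emph{split} a computed number $K$ as $K=j+j'$ in all possible ways, by choosing a path in the complete binary tree of height $K$ in which left and right children have different labels.

Runs of a program can be displayed inside a tree. Let $V$ be a set of nodes of a tree $T$, and let $\lab(u)$ be the word of labels on the path from the root to $u$. To \emph{attach} a free instruction at $V$, we give every $u\in V$ new children, one for each letter of the alphabet and one for the separator. We do the same for every new node that is not a separator. To attach a computed instruction, we give every $u\in V$ the new subtree $f(\lab(u))$, and we put a separator below each leaf of this subtree. To attach a program, we attach its first instruction at $V$, and each further instruction at the separators created by the preceding one. New nodes also record which instruction created them, but this is not a part of $\lab$. The paths through new nodes from $u\in V$ to the last separators spell exactly the runs started with history $\lab(u)$.

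\begin{lem}\label{lem:attach}
Attaching a program at an MSO-definable set of nodes of a safe tree gives a safe tree.
\end{lem}

\begin{proof}
It suffices to consider one instruction, and we use Fact~\ref{fact:closure} throughout. For a free instruction, we add a fixed finite graph below every node of $V$ and unfold.

For a computed instruction, we add a second copy of every node, with an edge to the copy of its parent. The copy of the root gets an edge to an end leaf, and every $u\in V$ gets an edge to its own copy. In the unfolding, every $u\in V$ has a private path that spells $\lab(u)$ backwards. We reverse these paths, and then apply the elementary steps of $f$ one after another. Each step is performed simultaneously in all the added subtrees, by relativizing its formulae, while the rest of the tree stays unchanged. At the end we add the separators.
\end{proof}

In particular, every set $P(h)$ is a safe spectrum, and so is the range of every definable function from $\N$ to $\N$.

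\begin{lem}\label{lem:periodicity}
Suppose that \Q is not hard. For every safe spectrum $S$, every program $P$, and every alphabet $\Gamma$ there is $p\geq1$ such that
\[
S\cup P(\la^m\#w)\ \sim\ S\cup P(\la^{m'}\#w)
\]
for all $w\in\Gamma^*$ and all $m,m'\geq p$ with $m\equiv m'\pmod p$.
\end{lem}

\begin{proof}
Write $S(m,w)=S\cup P(\la^m\#w)$. Let $m\approx m'$ mean that $S(m+k,w)\sim S(m'+k,w)$ for all $k\in\N$ and $w\in\Gamma^*$. If $m\approx m'$ for some $m<m'$, then any multiple $p>m$ of $m'-m$ is as required. Suppose therefore that $\approx$ is the equality relation. We show that \Q is hard.

Take the regular tree whose root has a fresh label, and in which every node has two children, labeled by $\la$ and $\lb$. The path to a $\lb$-node $u$ spells, after the root, a word $\la^{x_1}\lb\cdots\la^{x_j}\lb$. Putting $x_{-1}=x_0=0$, we associate four numbers with $u$:
\[
y_1=x_j,\qquad y_2=x_j+1,\qquad y_3=x_{j-2},\qquad y_4=x_{j-2}+1.
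\]
Consider the program that chooses $k\in\N$, then $w\in\Gamma^*$, then $\theta\in\{1,2,3,4\}$, and then runs $P$ as if the history up to this point were $\la^{y_\theta+k}\#w$. This is indeed a program, because the history expected by an instruction of $P$ is obtained from the actual history by a transduction. Attach it at all $\lb$-nodes. Join the resulting tree by a new root with a safe tree in which $S$ is the spectrum of a WMSO formula. We obtain a safe tree $T$.

Let $v$ be a separator that ends the choice of $\theta$. There is a WMSO formula $\sigma(v,\F)$ saying that one of the following holds:
\begin{itemize}
\item $\F$ is contained in the subtree provided for $S$, and satisfies there the formula for $S$;
\item on some path from $v$ to a last separator, $\F$ is the set of $\la$-nodes created by the last instruction.
\end{itemize}
Its spectrum is $S(y_\theta+k,w)$, for the values of $u,k,w,\theta$ on the path to $v$. Now fix $\theta$ and $\theta'$. A \wmsoq formula with free variable $u$ can say that, for all choices of $k$ and $w$ in the runs attached at $u$, the formula $\Q\F.\sigma(v,\F)$ has the same truth value at the two nodes $v$ reached by choosing $\theta$ and $\theta'$. This means that $y_\theta\approx y_{\theta'}$, that is, $y_\theta=y_{\theta'}$.

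At every $\lb$-node we can thus express each of the conditions $x_j=x_{j-2}$, $x_j=x_{j-2}+1$, and $x_j+1=x_{j-2}$. The condition $x_j=0$ is expressible as well. Given a two-counter machine, we can therefore write a sentence saying that, on some finite path, the pairs $(x_1,x_2),(x_3,x_4),\dots$ are the successive counter values of a halting run from $(0,0)$. The control states are guessed using finite sets. Since $T$ does not depend on the machine, \Q is hard.
\end{proof}

As a first application we deal with ultimately periodic sets. It will be important that a fixed safe spectrum may be present in the background.

\begin{lem}\label{lem:up}
Suppose that \Q is not hard. For every safe spectrum $S$ there is $p_S\geq1$ such that $S\cup Y\sim S\cup Y'$ for all ultimately periodic sets $Y,Y'$ having the same $p_S$-profile.
\end{lem}

\begin{proof}
Let a word $w$ encode, in unary, a number $x$ and a list of pairs $(c_1,d_1),\dots,(c_\ell,d_\ell)$. Put $Y_w=\bigcup_j(c_j+d_j\N)$. There are programs $P_1$ and $P_2$ such that
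\[
P_1(\la^m\#w)=Y_w\cup(m+x\N)\qquad\text{and}\qquad P_2(\la^m\#w)=Y_w\cup(x+m\N).
\]
Namely, a computed instruction selects a pair $(c,d)$, which is either a pair from the list or the additional pair $(m,x)$, respectively $(x,m)$. Then the program chooses a number $i$ and outputs $c+di$. Let $p_S=p$ be the product of the two numbers given by Lemma~\ref{lem:periodicity} for $S$ and these programs.

Write $Y$ as a finite union of singletons and of sets $c+d\N$ in which $c\geq p$ and $d$ is a positive multiple of $p$. We modify these pieces one at a time, letting $Y_w$ be the union of all the other pieces. Using $P_2$, we replace each $d$ by $p$. Using $P_1$, we replace each starting point $c$ by $p+(c\bmod p)$, and we do the same for each singleton $\{c\}$ with $c\geq p$. No step changes whether the union with $S$ belongs to \Q. The set obtained at the end depends only on the $p$-profile of $Y$.
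\end{proof}

\section{Subtracting a tower}\label{sec:tower}

This section does not involve the quantifier \Q. Its goal is the following property of safe spectra.

\begin{lem}\label{lem:subtract}
For every infinite safe spectrum $A$ there are $e,c\geq1$ and a definable function $R\colon\N\to\N$ such that, for every $y\geq1$, the number $z(y)=R(y)+\tow_e(y)$ belongs to $A$ and satisfies $z(y)\leq\tow_e(cy)$.
\end{lem}

We prove it by tracing the size of a set backwards through a sequence of unfoldings. A single unfolding is handled by a bound on the number of paths in a graph.

A \emph{network} is a finite acyclic graph, possibly with parallel edges, that has a source and a sink, and in which every vertex lies on a path from the source to the sink. Such paths are called \emph{routes}. The edges leaving a vertex are ordered. The first of them is the \emph{default} edge, and the others are \emph{side} edges. A set $Y$ of vertices is a \emph{chain} if there are at least two paths from the source to each element of $Y$, and for any two distinct elements of $Y$ there are at least two paths from one of them to the other.

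\begin{lem}\label{lem:routes}
If a network has $\beta$ side edges and its chains have at most $\kappa$ elements, then it has at most $(\beta+1)^{\kappa+1}$ routes.
\end{lem}

\begin{proof}
Let the \emph{rank} of a vertex $v$ be the greatest $k$ for which there are vertices $v=v_0,v_1,\dots,v_k$ with at least two paths from $v_{j-1}$ to $v_j$ for every $j\geq1$. Ranks do not increase along paths, and the source has rank at most $\kappa$. There is at most one path from a vertex to a vertex of the same rank.

Given a route, record for every $\rho\in\{0,\dots,\kappa\}$ the last side edge of the route that leaves a vertex of rank $\rho$, or the information that there is none. There are at most $(\beta+1)^{\kappa+1}$ possible records, and we claim that the record determines the route.

Suppose that we know the route up to its first vertex $u$ of rank $\rho$. If an edge is recorded for $\rho$, then the route follows the unique path from $u$ to the beginning of this edge, and takes the edge. After that, or at once if no edge is recorded, it follows default edges until it is in the sink or in a vertex of smaller rank. Repeating this reconstructs the whole route.
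\end{proof}

Consider now a transduction $i\mapsto t_i$ and an MSO formula $\varphi(Z)$, where $Z$ ranges over sets of items. Assume that $\varphi$ is \emph{hereditary}, meaning that subsets of its solutions are solutions. Let $\mu(i)$ be the greatest size of a solution in $t_i$, or $0$ if there is none. We say that $\varphi$ has \emph{level $e$ on} a pair of numbers $(a,b)$ if
\begin{enumerate}
\item[(i)] for some $c\geq1$ we have $\mu(ai+b)\leq\tow_e((i+2)^c)$ for all $i$, and
\item[(ii)] some transduction maps every $i$ to the tree $t_{ai+b}$ with a marked solution of size exactly $\tow_e(i)$.
\end{enumerate}

\begin{lem}\label{lem:level}
For every transduction $i\mapsto t_i$ and every hereditary MSO formula $\varphi$ there is $a_0\geq1$ with the following property. If $a$ is a positive multiple of $a_0$ and $b\geq a_0$, then either $i\mapsto\mu(ai+b)$ is bounded, or $\varphi$ has some level on $(a,b)$.
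\end{lem}

\begin{proof}
We use induction on the number of elementary steps of the transduction.

\smallskip\noindent\emph{No steps.}
Here $t_i$ is a path with $i+1$ nodes, so a set of items is a word of length $i+1$ whose letters are sets of tags. Take a finite automaton with $s$ states that accepts the solutions. Call a state \emph{productive} if it lies on a closed walk that reads some nonempty set. Such a walk can be chosen to have length at most $2s$. Let $L$ be the set of those $i$ for which some accepting run on a word of length $i+1$ visits a productive state. The set $L$ is ultimately periodic. Outside $L$ the function $\mu$ is bounded, since a run without productive states reads fewer than $s$ nonempty sets.

Let $a_0$ be a multiple of $(2s)!$ such that, from $a_0$ on, $L$ is periodic with period $a_0$. If $b\notin L$, then $\mu(ai+b)$ is bounded. If $b\in L$, then there are words $x,y,z$ such that $|xz|=b+1$, $|y|=a$, the word $y$ contains a nonempty set, and $xy^iz$ is accepted for all $i$. Keep one item in each copy of $y$, always at the same place, and discard all other items. This gives an MSO-definable solution of size $i$ in $t_{ai+b}$. Since $\mu$ is at most linear, $\varphi$ has level~$0$.

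\smallskip\noindent\emph{Induction step: two new formulae.}
Suppose that $t_i$ is the unfolding of an acyclic graph $G_i$ defined in a tree $s_i$, where $i\mapsto s_i$ has one step fewer. Take a nondeterministic top-down tree automaton for $\varphi$, with a single initial state. Its transition at a node specifies the tags that $Z$ has in this node, and the states for the children.

A \emph{strategy} $H$ assigns transitions to some pairs $(v,q)$ of a vertex of $G_i$ and a state. The transition assigned to $(v,q)$ has to start in $q$ and to fit the label and the arity of $v$. The domain of $H$ has to contain the pair of the root and the initial state. Together with $(v,q)$ it has to contain every pair $(v_j,q_j)$, where $v_j$ is the $j$-th successor of $v$ and $q_j$ is the state that the transition gives to the $j$-th child. The domain of $H$ is thus a graph that unfolds to $t_i$ with an accepting run. This run defines a solution $Z_H$.

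If $\mu(i)>0$, then $|Z_H|=\mu(i)$ for some $H$. Indeed, go through $G_i$ bottom-up, and for each pair $(v,q)$ that admits a run choose a transition that starts a run with the greatest number of items.

From now on we consider only strategies with $Z_H\neq\emptyset$. We turn the graph of such a strategy into a network $N_H$. The source is the initial pair. We add a sink, and we give each pair one edge to the sink for every tag specified by its transition. Then we delete all vertices that lie on no route. The remaining edges are ordered according to a fixed order of child numbers and tags. The routes of $N_H$ correspond bijectively to the items of $Z_H$.

With a larger set of tags, a strategy is a set of items of $s_i$, the vertices and edges of $N_H$ are items of $s_i$, and $N_H$ is MSO-definable from $H$. We thus have two hereditary MSO formulae over $s_i$:
\begin{itemize}
\item $\varphi_1(Y)$ says that $Y$ is a set of side edges of $N_H$ for some $H$;
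\item $\varphi_2(Y)$ says that $Y$ is a chain of $N_H$ for some $H$.
\end{itemize}
Let $\mu_1(i)$ and $\mu_2(i)$ be the greatest sizes of their solutions. Lemma~\ref{lem:routes} gives
\begin{equation}\label{eq:bound}
\mu(i)\leq(\mu_1(i)+1)^{\mu_2(i)+1}.
\end{equation}

\smallskip\noindent\emph{Induction step: transferring solutions.}
We claim that a transduction can turn $s_i$ with a marked solution $Y$ of $\varphi_1$ into $t_i$ with a marked solution of $\varphi$ of size exactly $|Y|$. The same holds for $\varphi_2$, with size exactly $2^{|Y|}$.

For $\varphi_1$, use Lemma~\ref{lem:toolbox}(1) to select a witness $H$, and one incoming edge for every vertex of $N_H$ other than the source. The selected edges form a spanning tree. Consider the routes that first follow this tree, then take an edge from $Y$, and then use only default edges. Each edge of $Y$ gives one such route, and it is the last side edge of this route. Hence there are exactly $|Y|$ such routes.

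For $\varphi_2$, select a witness $H$ and two routes that pass through all vertices of $Y$. These vertices cut each of the routes into $|Y|$ segments and a final, possibly empty, part. We require that the two routes differ in every segment and have the same final part. Such routes exist because $Y$ is a chain. Consider the routes that follow one of the two in each segment, and then follow the common final part. There are exactly $2^{|Y|}$ of them.

In both cases, we write in the label of every pair in the domain of $H$ all the above information about this pair and its outgoing edges, and we unfold. We obtain $t_i$ with extended labels. The considered routes now form an MSO-definable set of items. It is a subset of $Z_H$, hence a solution of $\varphi$. This proves the claim.

\smallskip\noindent\emph{Induction step: the level.}
Let $a_0$ be the product of the numbers given by the induction hypothesis for $\varphi_1$ and $\varphi_2$. Fix $(a,b)$ as in the statement, and consider all functions on the arguments $ai+b$. If $\mu_1$ and $\mu_2$ are both bounded, then so is $\mu$, by~\eqref{eq:bound}. Otherwise, let $e_j$ be a level of $\varphi_j$ whenever $\mu_j$ is unbounded, and let $e$ be the greatest of those among $e_1$ and $e_2+1$ that are defined. Condition~(ii) for $e$ follows from the claim.

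For Condition~(i), note that the functions bounded by $\tow_d$ of a polynomial are closed under sums and products, for every $d$. If $\mu_2$ is bounded, then $\mu$ is at most a fixed power of $\mu_1+1$, and we are done. If $\mu_2$ is unbounded, then $e\geq1$, and both $\mu_2+1$ and $\log_2(\mu_1+1)$ are bounded by $\tow_{e-1}$ of a polynomial. So is their product, and we conclude by~\eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subtract}]
Take $t_i$ and $\psi$ from Lemma~\ref{lem:spectra}(2), and let $\varphi(Z)$ say that $Z$ is contained in a solution of $\psi$. The formula $\varphi$ is hereditary, and $\mu$ is unbounded because $A$ is infinite. Let $a=a_0$ be given by Lemma~\ref{lem:level}. For some $b$ with $a\leq b<2a$ the function $i\mapsto\mu(ai+b)$ is unbounded. Hence $\varphi$ has some level $d$ on $(a,b)$, with a constant $c'$ in Condition~(i).

Condition~(ii) marks a solution $X_i$ of size $\tow_d(i)$. By Lemma~\ref{lem:toolbox} we can also mark a set $Z_i\supseteq X_i$ that satisfies $\psi$, and the function $R_0(i)=|Z_i\setminus X_i|$ is definable. We have
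\[
R_0(i)+\tow_d(i)=|Z_i|\in A\qquad\text{and}\qquad|Z_i|\leq\tow_d((i+2)^{c'}).
\]
We substitute $i=2^y$, and take $R(y)=R_0(2^y)$, $e=d+1$, and $c=2c'$. The upper bound holds because $2^y+2\leq2^{2y}$ for $y\geq1$.
\end{proof}

\section{Proof of the main theorems}\label{sec:main}

We now combine Lemmata~\ref{lem:periodicity} and~\ref{lem:subtract}. They allow us to add an infinite ultimately periodic set to any infinite safe spectrum, however sparse, without affecting its membership in \Q.

\begin{lem}\label{lem:fill}
Suppose that \Q is not hard. Let $A\subseteq S$ be infinite safe spectra, and let $q\geq1$. Then there is an infinite ultimately periodic set $X\subseteq A+q\N$ such that $S\sim S\cup X$.
\end{lem}

\begin{proof}
Take $e,c,R,z$ from Lemma~\ref{lem:subtract} applied to $A$. Let $P$ be the following program, started with history $\la^m\#\la^n$.
\begin{enumerate}
\item Choose a number $k\geq1$, and put $K_0=k-1$.
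\item For $\ell=0,\dots,e$ in turn, split $K_\ell$ as $j_\ell+j'_\ell$, and put
\[
E_\ell=j_\ell\cdot\tow_\ell(n)+j'_\ell\cdot\tow_\ell(m)\qquad\text{and}\qquad K_{\ell+1}=2^{E_\ell}-1.
\]
\item Output $R(nk)+\tow_e(n)+E_e$.
\end{enumerate}
Since $e$ is fixed, this is a finite list of instructions. All the computed numbers are definable functions of the history.

Assume that $1\leq n\leq m$, fix $k$, and put $\delta_\ell=\tow_\ell(m)-\tow_\ell(n)$. We claim that the possible values of $E_\ell$ are exactly the terms of the arithmetic progression with step $\delta_\ell$ that goes
\[
\text{from}\quad\tow_\ell(nk)-\tow_\ell(n)\quad\text{to}\quad\tow_\ell(mk)-\tow_\ell(m).
\]
For $m=n$ this means a single value. The claim is clear for $\ell=0$. Assume it for $\ell$, and write $b=\tow_{\ell+1}(n)$ and $b'=\tow_{\ell+1}(m)=2^{\delta_\ell}b$. When $E_\ell$ equals $E$, the values of $E_{\ell+1}$ go from $(2^E-1)b$ to $(2^E-1)b'$ with step $b'-b=\delta_{\ell+1}$. When $E_\ell$ takes the next value, $E+\delta_\ell$, they start from
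\[
(2^{E+\delta_\ell}-1)b=2^Eb'-b=(2^E-1)b'+\delta_{\ell+1}.
\]
Thus the consecutive progressions join into a single one. Substituting the least and the greatest value of $E$, we see that it goes from $\tow_{\ell+1}(nk)-b$ to $\tow_{\ell+1}(mk)-b'$. This proves the claim.

Let $\delta=\delta_e$. By the claim, the results for a given $k$ form a progression $I_k$ with step $\delta$, which starts in $z(nk)$ and ends in $R(nk)+\tow_e(mk)-\delta$. In particular,
\[
P(\la^n\#\la^n)=\{z(nk):k\geq1\}\subseteq A\subseteq S.
\]

Let $p$ be given by Lemma~\ref{lem:periodicity} for $S$, $P$, and $\Gamma=\{\la\}$. The function $\tow_e$ has the same residue modulo $q$ on infinitely many positive multiples of $p$. Among these multiples choose $n$ and $m$ with $m>cn$, and put $X=P(\la^m\#\la^n)=\bigcup_{k\geq1}I_k$. Then
\[
S=S\cup P(\la^n\#\la^n)\ \sim\ S\cup X.
\]
The set $X$ is infinite. It is contained in $A+q\N$, because $q$ divides $\delta$.

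It remains to show that $X$ is ultimately periodic. Fix a residue class $C$ modulo $\delta$. Every $I_k$ is either contained in $C$ or disjoint from it. If only finitely many $I_k$ are contained in $C$, then $X\cap C$ is finite. Otherwise, Lemma~\ref{lem:toolbox}(3), applied to $k\mapsto z(nk)$, gives $k_0,d\geq1$ such that $I_k\subseteq C$ for all $k\in k_0+d\N$. Since $m>cn$, for all large $k$ we have
\[
\min I_{k+d}=z(n(k+d))\leq\tow_e(cn(k+d))\leq\tow_e(mk)\leq\max I_k+\delta.
\]
So, from some point on, no element of $C$ is skipped between $I_k$ and $I_{k+d}$. As $\max I_k$ tends to infinity, $X$ contains all large elements of $C$.
\end{proof}

\begin{lem}\label{lem:profile}
If \Q is not hard, then it satisfies Condition~(c) of Theorem~\ref{thm:criterion}.
\end{lem}

\begin{proof}
Let $p=p_\emptyset$ be the number from Lemma~\ref{lem:up} for the empty spectrum. Membership of an ultimately periodic set in \Q depends only on its $p$-profile. It is thus enough to find, for every safe spectrum $S$, an ultimately periodic set $S^*$ that has the same $p$-profile and satisfies $S\sim S^*$.

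Put $q=p\cdot p_S$. For $0\leq r<q$ let $C_r=q+r+q\N$, and let $J$ be the set of those $r$ for which $S\cap C_r$ is infinite. We apply Lemma~\ref{lem:fill} once for every $r\in J$. As $A$ we take $S\cap C_r$. As the larger spectrum we take $S$ together with the sets added so far, which is again a safe spectrum. We obtain infinite ultimately periodic sets $X_r\subseteq C_r$ such that
\[
S\ \sim\ S\cup\bigcup_{r\in J}X_r.
\]
The sets $\bigcup_{r\in J}X_r$ and $\bigcup_{r\in J}C_r$ have the same $q$-profile, namely $(\emptyset,J,J)$, and hence the same $p_S$-profile. By Lemma~\ref{lem:up} we get $S\sim S^*$ for $S^*=S\cup\bigcup_{r\in J}C_r$. The set $S^*$ is ultimately periodic, since only finitely many elements of $S$ lie outside the added classes. It has the same $q$-profile as $S$, and therefore the same $p$-profile.
\end{proof}

What is left is to translate formulae.

\begin{lem}\label{lem:translate}
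If \Q satisfies Condition~(c) of Theorem~\ref{thm:criterion}, then Case~(1) or Case~(2) of Theorem~\ref{thm:main} holds.
\end{lem}

\begin{proof}
Call a $p$-profile \emph{accepted} if the safe spectra with this profile belong to \Q. We translate \msoq to \msou from the inside out, without introducing new free variables. Consider $\Q\F.\varphi$, where $\varphi$ has already been translated. By Lemma~\ref{lem:spectra}(1), the spectrum of $\varphi$ in a safe tree is a safe spectrum, under every valuation. Its $p$-profile is given by the truth values of the formulae
\[
\efin\F.(\varphi\land|\F|=r),\qquad\efin\F.(\varphi\land|\F|\in p+r+p\N),\qquad\U\F.(\varphi\land|\F|\in r+p\N)
\]
for $0\leq r<p$. Hence $\Q\F.\varphi$ is equivalent to a Boolean combination of these formulae. This combination depends only on the finite list of accepted profiles, so the translation is computable. If acceptance does not depend on the third component of the profile, then \U is not needed, and Case~(1) holds.

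Otherwise there are profiles $(B,H,J)$ and $(B,H,J\cup\{r\})$, with $r\in H\setminus J$, exactly one of which is accepted. We use them to express $\U\F.\varphi$ by means of \Q. Take an ultimately periodic set $Y$ with profile $(B,H,J)$ and a fresh finite variable $\G$, and consider the formula
\[
\psi(\G)\ \equiv\ |\G|\in Y\ \lor\ \bigl(|\G|\in p+r+p\N\ \land\ \efin\F.(\G\subseteq\F\land\varphi)\bigr).
\]
In an infinite tree its spectrum is ultimately periodic. It has profile $(B,H,J\cup\{r\})$ if $\U\F.\varphi$ holds, and $(B,H,J)$ if not. So in infinite trees $\U\F.\varphi$ is equivalent either to $\Q\G.\psi$ or to its negation. In finite trees it is false, and finiteness of the tree is expressible in WMSO. Thus Case~(2) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Condition~(a) implies that \Q is not hard, so it implies~(c) by Lemma~\ref{lem:profile}. Condition~(c) implies~(b) by Lemma~\ref{lem:translate} and Fact~\ref{fact:decidable}. Clearly~(b) implies~(a).
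\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmata~\ref{lem:profile} and~\ref{lem:translate}, at least one of the cases holds. By Fact~\ref{fact:decidable}, each of Cases~(1) and~(2) excludes Case~(3).

To see that Cases~(1) and~(2) exclude each other, we recall a standard argument. A \emph{comb} is an infinite branch with a finite path attached to each of its nodes. Combs form an MSO-definable class, and a sentence of \msou says that the attached paths have unbounded lengths. This sentence holds in some safe comb, for instance when the $i$-th path has length $i$. An MSO sentence equivalent to it over safe trees would then hold in a regular comb, by Rabin's basis theorem~\cite{Rabin}. This is impossible, since a regular comb is safe and its attached paths have bounded lengths.
\end{proof}

\section{Extensions}\label{sec:ext}

To show that a quantifier is hard, it is now enough to find, for every $p$, two safe spectra with the same $p$-profile that the quantifier distinguishes.

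\begin{exam}
The quantifier ``there are solutions of all sufficiently large sizes'' is hard. It distinguishes $\N$ from $\N\setminus(2p+2p\N)$, and these sets have the same $p$-profile.
\end{exam}

This example uses only ultimately periodic sets, so it follows already from Lemma~\ref{lem:up}. The full theorem applies also to quantifiers that cannot be told apart from \U on such sets.

\begin{cor}\label{cor:sparse}
If a size quantifier contains all infinite ultimately periodic sets, but omits some infinite safe spectrum, then it is hard.
\end{cor}

\begin{proof}
For every $p$, the omitted spectrum has the same $p$-profile as some infinite ultimately periodic set. We conclude by Lemma~\ref{lem:profile}.
\end{proof}

The corollary covers the quantifiers saying that the spectrum has positive upper density, that it is infinite with bounded gaps, or that the reciprocals of its positive elements have an infinite sum. All of them omit the set of powers of two. It also covers much weaker requirements. For every fixed $e\geq1$, the quantifier ``for all large $n$, the spectrum has at least $n$ elements below $\tow_e(n)$'' is hard, since it omits the range of $\tow_{e+1}$.

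For arbitrary \Q, the equivalences in Theorem~\ref{thm:main} cannot be extended to all trees. There are only countably many safe spectra, and \Q can be changed at will on the remaining sets, each of which is a spectrum in some tree. This obstacle disappears when \Q is \emph{$\omega$-regular}, that is, when the characteristic words of its members form an $\omega$-regular language.

\begin{thm}\label{thm:regular}
Let \Q be an $\omega$-regular size quantifier that is not hard. Then, over all trees, \msoq is effectively equivalent to \textup{MSO} or to \msou. In particular, its model-checking problem is decidable for all recursion schemes, safe or not.
\end{thm}

\begin{proof}
Take $p$ from Lemma~\ref{lem:profile}, and let $\Q'$ consist of all subsets of $\N$ whose $p$-profile is accepted. Both \Q and $\Q'$ are $\omega$-regular, and they contain the same ultimately periodic sets, so they are equal. The translations from the proof of Lemma~\ref{lem:translate} are therefore correct in every tree. Decidability follows from Fact~\ref{fact:decidable}.
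\end{proof}

We close with two questions that our proof does not answer. The first concerns unsafe schemes and quantifiers that are not $\omega$-regular. A size quantifier that is decidable on all schemes satisfies Condition~(c) of Theorem~\ref{thm:criterion}, but we do not know whether profiles must also determine its value on spectra that occur only in unsafe trees. Our proof of Lemma~\ref{lem:subtract} relies on the decomposition into unfoldings, which is where safety is essential.

The second question concerns quantifiers that bind several sets at once, and thus test subsets of $\N^k$. A classification of these would have to include the quantifier of Badyl and Parys~\cite{BP} among its decidable cases.

\end{document}
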